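\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{Geometric Algorithms and Lower Bounds for Linear Systems\\ in Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K \subset \R^n$ be a compact convex set and $A$ an $m \times n$ matrix accessible only through products with $A$ and $A^T$. We consider the problem of computing either $x \in K$ with $\Vert Ax-b \Vert \leq \eps$, or a certificate that $b \notin A(K)$. Suppose the diameter of $A(K)$ is at most $\kappa\eps$, where $\kappa \geq 1$. When the norm is Euclidean, the {\it Triangle Algorithm} solves this problem with $O(\kappa^2)$ products. We give a pivot rule with which it takes
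\[
O\big(\min\{\kappa^2,\ (n\kappa^2)^{1/3},\ m,\ n\}\big)
\]
products for every $K$. We prove that, for a worst-case $K$, no deterministic algorithm improves on this by more than a factor $O(\log^{1/3} n)$. We then allow an arbitrary norm. Up to logarithmic factors, every square system can be handled with $n^{3/5}\kappa^{2/5}$ products. Thus in every geometry $o(n)$ products suffice until $\kappa$ is nearly $n$, which is the threshold of the Euclidean case. Conversely, when $\kappa$ lies between an absolute constant and $n$, some geometries force deterministic algorithms to use $\Omega(\sqrt{n\kappa/\log n})$ products. All bounds count matrix-vector products in exact arithmetic, not running time.
\end{abstract}

\section{Introduction}
In many applications a linear system $Ax=b$ comes with a constraint on its solution. The unknown may be a probability vector, a flow with capacities, or a vector that is small in some norm. The residual, too, is often measured in a norm dictated by the application. For large systems one uses iterative methods, which see the matrix only through products with $A$ and $A^T$. A basic question is how many products are needed, and how this number depends on the geometry.

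Specifically, we are given a nonempty compact convex set $K \subset \R^n$, a norm $\Vert \cdot \Vert$ on $\R^m$, a vector $b$, and $\eps>0$. The problem is:
\begin{equation} \tag{P} \label{P}
\text{find $x \in K$ with $\Vert Ax-b \Vert \leq \eps$, \quad or find $y$ with $y^T(b-Ax)>0$ for all $x \in K$.}
\end{equation}
We call such a $y$ a {\it certificate}. Throughout, $R$ is the diameter of $A(K)$ in the given norm, and $\kappa \geq 1$ is a given upper bound on $R/\eps$. These quantities do not depend on the choice of coordinates. The cost of an algorithm is its number of products with $A$ or $A^T$. All computation with $K$, the norm, and the vectors already obtained is free and exact.

When $K$ is a Euclidean ball and the norm is Euclidean, the answer is classical. Krylov methods such as those of Craig \cite{Craig} and Paige and Saunders \cite{LSQR} take $O(\min\{\kappa,m,n\})$ products, and this is optimal, see Nemirovsky \cite{Nem92}. For randomized lower bounds in terms of the condition number, see Derezi\'nski, Epperly and Meyer \cite{DEM}. Kalantari, Lau and Zhang \cite{KLZ} view this case as testing membership of $b$ in an ellipsoid, and solve it by the Triangle Algorithm of Kalantari \cite{kal15,kal19}, a relative of the methods of Frank and Wolfe \cite{FW} and Gilbert \cite{Gilbert}. Their bound is the weaker $O(\kappa^2)$. However, for a Euclidean residual the same bound holds for {\it every} $K$. This raises the question of what the best bound of that generality is.

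Accelerated methods \cite{Nes05,Nem04} need a Euclidean structure or a regularizer suited to $K$, see d'Aspremont, Guzm\'an and Jaggi \cite{AGJ}. With John's ellipsoids they take $O(\sqrt{n}\,\kappa)$ products for a Euclidean residual. For a square system and an arbitrary norm they take $O(n\kappa)$, which is no better than reading the matrix. For general smooth convex objectives, Guzm\'an and Nemirovski \cite{GN} show that $k$ steps of the Frank-Wolfe method on a cube are nearly optimal as soon as $n \geq k$. For quadratic and bilinear problems one can do better by learning part of the matrix. This is the idea behind the bounds in terms of the trace or the Frobenius norm of Liu et al.\ \cite{Liu} and Karmarkar, O'Carroll and Sidford \cite{KOS25}, and the bounds for $\ell_p$ balls of Loginov et al.\ \cite{Log}. For games on a simplex, the deterministic complexity is known up to logarithms, see \cite{KOS26} and Kornowski and Shamir \cite{KS}. These results concern particular sets and norms.

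In this article we consider arbitrary ones. The table summarizes our results, omitting constants, logarithmic factors and the trivial bound $\min\{m,n\}$. Each upper bound holds for all sets and norms allowed in its row. Each lower bound holds for deterministic algorithms, for a worst-case choice of these.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Set $K$ & Norm of the residual & Upper bound & Lower bound \\ \hline
arbitrary & Euclidean & $\min\{\kappa^2,(n\kappa^2)^{1/3}\}$ & the same \\
Euclidean ball & arbitrary & $\min\{\kappa^2,(m\kappa^2)^{1/3}\}$ & the same \\
arbitrary & arbitrary, $m=n$ & $n^{3/5}\kappa^{2/5}$ & $n^{1/2}\kappa^{1/2}$, for $\kappa$ above a constant \\ \hline
\end{tabular}
\end{center}
The first upper bound is attained by the Triangle Algorithm itself, with a suitable choice of pivots. Its exponent can be anticipated by combining John's theorem with the Frobenius-norm bounds of \cite{Liu,KOS25}. Our lower bound shows that this exponent is the right one in every dimension. In the last row the same combination suggests $n^{2/3}\kappa^{2/3}$, which is sublinear only for $\kappa \ll \sqrt n$. Our bound is smaller in both parameters and is sublinear for $\kappa \ll n/\log^{3/2} n$. We do not close the gap in the last row. We do show that $\sqrt{n\kappa}$ is the answer, up to logarithms, when the diameter of $A(K)$ is replaced by that of a best enclosing ellipsoid and $\kappa$ is at least a constant times $\log n$.

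The rest of the article has three parts. Section \ref{sec2} recalls the Triangle Algorithm and gives two ways to select points from nested convex sets. Section \ref{sec3} contains the upper bounds. Subsection \ref{sub31} treats a Euclidean residual, Subsection \ref{sub32} describes an algorithm for an arbitrary norm, and Subsection \ref{sub33} analyzes it. Section \ref{sec4} proves the lower bounds. We end with some open questions.

\section{Triangle Algorithm and Nested Convex Sets} \label{sec2}
We write $|\cdot|$ for the Euclidean norm and $\diam$ for the Euclidean diameter. For a matrix, $\Vert \cdot \Vert_{\op}$, $\Vert \cdot \Vert_F$ and $\Vert \cdot \Vert_{\tr}$ denote the largest singular value, the Frobenius norm and the sum of the singular values. The dual of the given norm on $\R^m$ is $\Vert \cdot \Vert_*$, and its unit ball is $L$. Thus $\Vert z \Vert = \max\{y^Tz : y \in L\}$. The letter $g$ denotes a standard Gaussian vector in $\R^m$, and $c_1,c_2,\dots$ are positive absolute constants.

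\begin{definition} \label{defpivot}
Let $C \subset \R^m$ be compact and convex, $b \in \R^m$, and $p \in C$. A point $v \in C$ is a {\it strict pivot} at $p$ if $(b-p)^T(v-b) \geq 0$.
\end{definition}

An iteration of the Triangle Algorithm \cite{kal15,kal19} picks a strict pivot $v$ and replaces $p$ by the point of the segment $pv$ nearest to $b$. If there is no strict pivot, then $b \notin C$. Any choice of strict pivots leads to the bound $O(\diam(C)^2/\eps^2)$. We will use this freedom to choose pivots that move slowly.

\begin{definition} \label{defjohn}
Let $K_0 \subset \R^n$ be nonempty, compact and convex. In its affine hull, write the ellipsoid of least volume containing $K_0$ as $\{x : |x-z_0|_{K_0} \leq 1\}$, where $|\cdot|_{K_0}$ is a Euclidean norm. The {\it John rule} of $K_0$ assigns to each nonempty closed convex subset of $K_0$ its nearest point to $z_0$ in this norm.
\end{definition}

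\begin{prop} \label{propjohn}
Let $K_0 \supseteq K_1 \supseteq \dots \supseteq K_k$ be nonempty compact convex sets in $\R^n$. Let $z_t$ be the point assigned to $K_t$ by the John rule of $K_0$, and let $Z$ have columns $z_t-z_{t-1}$, $1 \leq t \leq k$. Then
\begin{equation} \label{pyth}
\sum_{t=1}^k |z_t-z_{t-1}|_{K_0}^2 \leq 1,
\end{equation}
and for every matrix $T$ with $n$ columns,
\begin{equation} \label{john}
\Vert TZ \Vert_{\tr} \leq \min\{k,\sqrt n\}\, \diam(TK_0).
\end{equation}
\end{prop}

\begin{proof}
We may assume $K_0$ is not a point. Take coordinates in its affine hull in which the ellipsoid is the unit ball. By John's theorem \cite{John}, there are unit vectors $u_i \in K_0$ and weights $\lambda_i>0$ such that $\sum \lambda_i u_i=0$ and $\sum \lambda_i u_iu_i^T=I$. In particular, the center $z_0=0$ lies in $K_0$, and $\sum \lambda_i \leq n$. Since $z_t \in K_{t-1}$ and $z_{t-1}$ is the point of $K_{t-1}$ of least norm, $|z_t|^2 \geq |z_{t-1}|^2+|z_t-z_{t-1}|^2$. Summing gives (\ref{pyth}).

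In these coordinates $\Vert Z \Vert_F \leq 1$ and $\Vert T \Vert_F^2=\sum \lambda_i |Tu_i|^2 \leq n \diam(TK_0)^2$. The bound with $\sqrt n$ follows from $\Vert TZ \Vert_{\tr} \leq \Vert T \Vert_F \Vert Z \Vert_F$. The bound with $k$ holds because $\Vert TZ \Vert_{\tr}$ is at most the sum of the lengths of the columns of $TZ$.
\end{proof}

\begin{remark}
Inequality (\ref{pyth}) is familiar from level methods \cite{LNN}. What matters in (\ref{john}) is that the points $z_t$ are chosen without knowing $T$.
\end{remark}

The second rule is the Steiner point. Let $h_C(u)=\max\{u^Ty : y \in C\}$. The {\it Steiner rule} assigns to a nonempty compact convex $C \subset \R^m$ the point $s(C)=\Ex[h_C(g)g]$. Integration by parts gives $s(C)=\Ex \nabla h_C(g) \in C$. The next estimate is a version of one due to Bubeck, Klartag, Lee, Li and Sellke \cite{BKLLS}. Steiner points are also used for optimization in \cite{Log}.

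\begin{prop} \label{propsteiner}
Let $L=L_0 \supseteq L_1 \supseteq \dots \supseteq L_k$ be nonempty compact convex sets, with $k \leq m$. Then
\begin{equation} \label{steiner}
\sum_{t=1}^k |s(L_t)-s(L_{t-1})| \leq \big(2+\sqrt{6 \ln 2m}\big)\, \Ex \Vert g \Vert.
\end{equation}
\end{prop}

\begin{proof}
Let $a=\max\{|y| : y \in L\}$ and $\tau=\sqrt{6\ln 2m}$. Since $L$ is symmetric, $\Ex\Vert g \Vert \geq a\sqrt{2/\pi} \geq a/2$. The function $\varphi_t=h_{L_{t-1}}-h_{L_t}$ satisfies $0 \leq \varphi_t(g) \leq 2a|g|$. For a unit vector $u$ we have $\Ex (u^Tg-\tau)_+^2 \leq e^{-\tau^2/2}$. Hence, by the Cauchy-Schwarz inequality,
\[
u^T\big(s(L_{t-1})-s(L_t)\big)=\Ex[\varphi_t(g)\,u^Tg] \leq \tau\, \Ex \varphi_t(g)+2a\sqrt m\, e^{-\tau^2/4} \leq \tau\, \Ex \varphi_t(g)+\frac am.
\]
Maximize over $u$ and sum over $t$. The result follows from $\sum_t \Ex \varphi_t(g)=\Ex\Vert g\Vert-\Ex h_{L_k}(g) \leq \Ex \Vert g \Vert$.
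\end{proof}

We also need two standard results of convex geometry. Part (i) below is due to Figiel and Tomczak-Jaegermann \cite{FT} and Pisier, see \cite[Chapters 2 and 3]{Pisier}. Part (ii) is Milman's low $M^*$ estimate, in the form of Pajor and Tomczak-Jaegermann \cite{PT}.

\begin{theorem} \label{thmgeom} {\rm (Euclidean Structure of a Norm)}
Let $\Vert \cdot \Vert$ be any norm on $\R^m$.

(i) After an invertible linear change of coordinates, $\Ex \Vert g \Vert \cdot \Ex \Vert g \Vert_* \leq c_1 m \ln 2m$.

(ii) For each integer $1 \leq j \leq m$ there is a subspace $F$ of codimension $j$ such that
\[
|z| \leq c_2\, \frac{\Ex \Vert g \Vert_*}{\sqrt j}\, \Vert z \Vert \quad \text{for all } z \in F.
\]
\end{theorem}

\section{Application to Linear Systems over a Convex Set} \label{sec3}
One product $A^Ty$ reveals the affine function $x \mapsto y^T(b-Ax)$ on all of $K$. Our algorithms keep all the functions found so far and use them to cut $K$. They obtain certificates as follows.

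\begin{prop} \label{propcert}
Let $P$ be the orthogonal projection onto the span of vectors $y_i$ for which $A^Ty_i$ is known, and let $\delta \geq 0$. Suppose no $x \in K$ satisfies $|P(b-Ax)| \leq \delta$. Then, without further products, one can compute $y \neq 0$ such that $y^T(b-Ax)>\delta|y|$ for all $x \in K$.
\end{prop}

\begin{proof}
The matrix $PA$ is known. Let $y$ be the point of least Euclidean norm in $\{P(b-Ax) : x \in K\}$. Then $|y|>\delta$, and $y^T(b-Ax)=y^TP(b-Ax) \geq |y|^2$ on $K$.
\end{proof}

\subsection{Triangle Algorithm for Testing if $b$ Lies in $A(K)$} \label{sub31}
In this subsection the residual is Euclidean, so $R=\diam(AK)$. Algorithm \ref{alg1} has an additional input $\delta \geq 0$, which is used for least squares. For problem (\ref{P}) we take $\delta=0$.

\begin{algorithm}[!htb]
\SetAlgoNoLine
\KwIn{$K$, $b$, $\eps>0$, $\delta \geq 0$, and products with $A$ and $A^T$.}
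$K_0 \gets K$\;
\For{$t=1,2,\dots$}{
$x_t \gets$ the point assigned to $K_{t-1}$ by the John rule of $K$, \quad $v_t \gets Ax_t$, \quad $r_t \gets b-v_t$\;
$p_t \gets$ the nearest point to $b$ on the segment $p_{t-1}v_t$ \ (with $p_1=v_1$)\;
$x'_t \gets$ the same convex combination of $x'_{t-1}$ and $x_t$ \ (with $x_1'=x_1$)\;
\lIf{$|b-p_t|^2 \leq \delta^2+\eps^2$}{return $x'_t$}
compute $A^Tr_t$, and let $P_t$ be the orthogonal projection onto the span of $r_1,\dots,r_t$\;
$K_t \gets \{x \in K : |P_t(b-Ax)| \leq \delta\}$\;
\lIf{$K_t=\emptyset$}{return the vector $y$ of Proposition \ref{propcert}}
}
\caption{Triangle Algorithm with the John rule} \label{alg1}
\end{algorithm}

The sets $K_t$ are nested, $x_t' \in K$, and $p_t=Ax_t'$. The vector $b-p_t$ is a convex combination of $r_1,\dots,r_t$, so it lies in the range of $P_t$. When $\delta=0$ we have $P_tr_{t+1}=0$, and therefore $(b-p_t)^T(v_{t+1}-b)=0$. In this case Algorithm \ref{alg1} is the Triangle Algorithm with strict pivots that make a right angle at $b$.

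\begin{theorem} \label{thmeuclid} {\rm (Complexity Bounds for a Euclidean Residual)}
For every nonempty compact convex $K \subset \R^n$, Algorithm \ref{alg1} either returns $x \in K$ with $|Ax-b|^2 \leq \delta^2+\eps^2$, or proves that $|Ax-b|>\delta$ on $K$. Each iteration takes at most two products, and the number of iterations is at most
\begin{equation} \label{mainbound}
2+\min\bigg\{\frac{4R^2}{\eps^2},\ \Big(\frac{4nR^2}{\eps^2}\Big)^{1/3},\ \rank A\bigg\}.
\end{equation}
\end{theorem}

\begin{proof}
The outputs are correct by construction and Proposition \ref{propcert}. Let $\eta_t=|b-p_t|^2-\delta^2$. Suppose $k \geq 1$ and the first $k+1$ iterations do not terminate, so that $\eta_t>\eps^2$ for $t \leq k+1$. It suffices to show that $k$ is at most the minimum in (\ref{mainbound}).

For $1 \leq t \leq k$ let $w_t=(I-P_t)r_{t+1}$. For $\alpha \in [0,1]$ we have the orthogonal decomposition
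\[
b-\big((1-\alpha)p_t+\alpha v_{t+1}\big)=\big[(1-\alpha)(b-p_t)+\alpha P_tr_{t+1}\big]+\alpha w_t.
\]
Since $x_{t+1} \in K_t$, we have $|P_tr_{t+1}| \leq \delta$. By convexity of the squared norm,
\[
\eta_{t+1} \leq (1-\alpha)\eta_t+\alpha^2|w_t|^2.
\]
Taking $\alpha=1$ shows $w_t \neq 0$. Taking $\alpha=\eta_t/(\eta_t+2|w_t|^2)$ gives
\[
\frac{1}{\eta_{t+1}} \geq \frac{(\eta_t+2|w_t|^2)^2}{\eta_t|w_t|^2(3\eta_t+4|w_t|^2)} \geq \frac1{\eta_t}+\frac1{4|w_t|^2}.
\]
Summing, and using convexity of $u \mapsto u^{-2}$, we get
\begin{equation} \label{harm}
\frac1{\eps^2}>\frac14\sum_{t=1}^k \frac1{|w_t|^2} \geq \frac{k^3}{4\big(\sum_{t=1}^k |w_t|\big)^2}.
\end{equation}

The vectors $w_t$ are mutually orthogonal. Let $W$ have the orthonormal columns $-w_t/|w_t|$, and let $X$ have the columns $x_{t+1}-x_t$. The $t$-th column of $AX$ is $r_t-r_{t+1}$, and $w_s$ is orthogonal to $r_1,\dots,r_s$. Hence $W^TAX$ is triangular with diagonal entries $|w_t|$. In particular $k \leq \rank A$. By Proposition \ref{propjohn},
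\[
\sum_{t=1}^k |w_t|=\tr(W^TAX) \leq \Vert AX \Vert_{\tr} \leq \min\{k,\sqrt n\}\,R.
\]
Substituting in (\ref{harm}) gives $k<4R^2/\eps^2$ and $k^3<4nR^2/\eps^2$.
\end{proof}

\begin{cor} \label{corls}
Let $\delta_*=\min\{|Ax-b| : x \in K\}$ and $0<\eps \leq R$. Without knowing $\delta_*$ or $R$, one can compute $x \in K$ with $|Ax-b|^2 \leq \delta_*^2+\eps^2$ using $O(\min\{R^2/\eps^2,(nR^2/\eps^2)^{1/3}\})$ products.
\end{cor}

\begin{proof}
Compute $r_1$ and $A^Tr_1$, and let $\bar x$ minimize $|P_1(b-Ax)|$ over $K$. Put $\ell=|P_1(b-A\bar x)|^2$ and $u=|b-A\bar x|^2$. Then $\ell \leq \delta_*^2 \leq u$, and $u-\ell=|(I-P_1)A(x_1-\bar x)|^2 \leq R^2$.

While the gap $\gamma=u-\ell$ exceeds $\eps^2$, run Algorithm \ref{alg1} with $\delta^2=\ell+\gamma/2$ and tolerance $\sqrt\gamma/2$. It either raises $\ell$ to $\delta^2$ or finds a point that lowers $u$ to at most $\ell+3\gamma/4$. Since $\gamma \leq R^2$, this run takes $O(\min\{R^2/\gamma,(nR^2/\gamma)^{1/3}\})$ products. Each run multiplies the gap by at most $3/4$, so the total is bounded by a geometric series.
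\end{proof}

\begin{remark}
In terms of the objective $|Ax-b|^2$, Corollary \ref{corls} improves the Frank-Wolfe rate $R^2/k$ to $R^2\min\{1/k,\,n/k^3\}$ on every compact convex set. When $K$ is a Euclidean ball about the origin that contains a solution, and $\delta=0$, the points $x_t$ are the iterates of Craig's method \cite{Craig}. Algorithm \ref{alg1} can thus be read as an extension of that method to convex sets.
\end{remark}

\subsection{An Algorithm for an Arbitrary Norm} \label{sub32}
For a general norm the residual no longer tells us which product with $A^T$ to compute. Algorithm \ref{alg2} therefore keeps a second nested sequence $L_t \subseteq L$. It consists of the functionals that take a value at least $\eps$ on every residual seen so far. Points of $L_t$ are selected by the John rule of $L$ or by the Steiner rule. Both rules assign the origin to $L$. Before it starts, the algorithm may confine the residual to a subspace $F$, at the cost of one product for each vector in a basis of $F^\perp$.

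\begin{algorithm}[!htb]
\SetAlgoNoLine
\KwIn{$K$, $L$, $b$, $\eps>0$, a subspace $F \subseteq \R^m$, a rule for $L$, and products with $A$ and $A^T$.}
$K_0 \gets \{x \in K : b-Ax \in F\}$, \quad $L_0 \gets L$, \quad $y_0 \gets 0$\;
\lIf{$K_0=\emptyset$}{return a certificate}
\For{$t=1,2,\dots$}{
$x_t \gets$ the point assigned to $K_{t-1}$ by the John rule of $K_0$, \quad $r_t \gets b-Ax_t$\;
$L_t \gets \{y \in L_{t-1} : y^Tr_t \geq \eps\}$\;
\lIf{$L_t=\emptyset$}{return a convex combination of $x_1,\dots,x_t$ of least residual}
$y_t \gets$ the point assigned to $L_t$ by the given rule, \quad compute $A^Ty_t$\;
$K_t \gets \{x \in K_{t-1} : y_t^T(b-Ax)=0\}$\;
\lIf{$K_t=\emptyset$}{return a certificate}
}
\caption{Solving $Ax=b$ over $K$ in an arbitrary norm} \label{alg2}
\end{algorithm}

\subsection{Properties of Algorithm \ref{alg2}} \label{sub33}
All our bounds for Algorithm \ref{alg2} come from one inequality. It says that the algorithm can run for long only if both sequences of points move a great deal.

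\begin{prop} \label{propladder}
When Algorithm \ref{alg2} terminates, it solves (\ref{P}). Suppose it starts iteration $k+1$, where $k \geq 1$. Let $X$ and $Y$ have the columns $x_{t+1}-x_t$ and $y_t-y_{t-1}$, $1 \leq t \leq k$. Then $k \leq \rank A$, and for every factorization $A=BT$,
\begin{equation} \label{ladder}
k^2\eps \leq \Vert B^TY \Vert_{\tr}\, \Vert TX \Vert_{\tr}.
\end{equation}
\end{prop}

\begin{proof}
If $K_t$ is empty, apply Proposition \ref{propcert} with $\delta=0$ to the span of $F^\perp$ and $y_1,\dots,y_t$. If $L_t$ is empty, then by the minimax theorem
\[
\min_\lambda \Big\Vert b-A\sum_{s \leq t} \lambda_sx_s \Big\Vert=\min_\lambda \max_{y \in L} \sum_{s \leq t} \lambda_s\, y^Tr_s=\max_{y \in L}\min_{s \leq t}\, y^Tr_s<\eps,
\]
where $\lambda$ ranges over convex weights. Thus both outputs are correct.

The $(s,t)$ entry of $Y^TAX$ is $(y_s-y_{s-1})^T(r_t-r_{t+1})$. We have $y_s^Tr_t=0$ whenever $t>s$, since $x_t \in K_s$. Hence $Y^TAX$ is lower triangular, and its diagonal entries are $y_t^Tr_t \geq \eps$. In particular $k \leq \rank A$. By the Cauchy-Binet formula and the Cauchy-Schwarz inequality, $\det\big((B^TY)^T(TX)\big)$ is at most the product of the $k$ singular values of $B^TY$ and the $k$ singular values of $TX$. The arithmetic-geometric mean inequality now gives
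\[
\eps^k \leq \det(Y^TAX) \leq \Big(\frac{\Vert B^TY \Vert_{\tr}}{k}\Big)^k\Big(\frac{\Vert TX \Vert_{\tr}}{k}\Big)^k. \qedhere
\]
\end{proof}

One of the bounds involves the constant of factorization through a Euclidean space,
\[
\Gamma=\inf_{A=BT}\ \diam(TK)\cdot\max_{|z| \leq 1}\Vert Bz \Vert.
\]
Clearly $R \leq \Gamma$. When $K$ is a convex body symmetric about the origin, $\Gamma$ is the least diameter, in the given norm, of an ellipsoid containing $A(K)$.

\begin{theorem} \label{thmgeneral} {\rm (Complexity Bounds for an Arbitrary Norm)}
Let $K \subset \R^n$ be nonempty, compact and convex, let $\Vert \cdot \Vert$ be any norm on $\R^m$, and let $R \leq \kappa\eps$ with $\kappa \geq 1$. Algorithm \ref{alg2} has the following properties:

(i) With the Steiner rule, and with coordinates and a subspace $F$ that depend only on the norm, $n$ and $\kappa$, it solves (\ref{P}) using
\begin{equation} \label{threefifths}
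O\big(m^{2/5}\,n^{1/5}\,\kappa^{2/5}\,\ln^{3/5}(2m)\big)
\end{equation}
products.

(ii) With the John rule and $F=\R^m$, it takes at most $1+(mn)^{1/4}\sqrt{2\Gamma/\eps}$ iterations.

(iii) If in (ii) the set $K$ is a Euclidean ball, it takes at most $1+\min\{\kappa^2,(m\kappa^2)^{1/3},\rank A\}$ iterations.
\end{theorem}

\begin{proof}
Suppose iteration $k+1$ is started, with $k \geq 1$.

Proof of (i): Use the coordinates of Theorem \ref{thmgeom}(i). This replaces $A$ and $b$ by $GA$ and $Gb$ for a known invertible $G$, and changes neither $R$ nor the cost of a product. Put
\[
\Lambda=\kappa\, m\sqrt n\,\ln^{3/2}(2m), \qquad j=\min\{m,\lceil \Lambda^{2/5}\rceil\},
\]
and take $F$ from Theorem \ref{thmgeom}(ii). Computing $K_0$ takes $j$ products. If $j=m$, every point of $K_0$ solves $Ax=b$, and the algorithm stops by the first iteration. Otherwise $j \geq \Lambda^{2/5}$. For $x,x' \in K_0$, the vector $A(x-x')$ lies in $F$ and has norm at most $R$. Hence $\diam(AK_0) \leq c_2R\,\Ex\Vert g \Vert_*/\sqrt j$. By Propositions \ref{propjohn} and \ref{propsteiner}, where the latter applies because $k \leq \rank A \leq m$,
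\[
\Vert AX \Vert_{\tr} \leq c_2R\sqrt{n/j}\ \Ex\Vert g \Vert_*, \qquad \Vert Y \Vert_{\tr} \leq \big(2+\sqrt{6\ln 2m}\big)\,\Ex\Vert g \Vert.
\]
Now (\ref{ladder}) with $B=I$, $T=A$, together with Theorem \ref{thmgeom}(i), gives $k^2 \leq c_3\Lambda/\sqrt j \leq c_3\Lambda^{4/5}$. Each iteration takes at most two products. The total is therefore $O(\Lambda^{2/5})$, which is (\ref{threefifths}).

Proof of (ii): Let $A=BT$. By Proposition \ref{propjohn}, $\Vert TX \Vert_{\tr} \leq \sqrt n \diam(TK)$ and
\[
\Vert B^TY \Vert_{\tr} \leq \sqrt m \diam(B^TL)=2\sqrt m \max_{|z| \leq 1}\Vert Bz \Vert.
\]
Taking the infimum in (\ref{ladder}) gives $k^2\eps \leq 2\sqrt{mn}\,\Gamma$.

Proof of (iii): Let $r>0$ be the radius of $K$. By (\ref{pyth}), $\Vert X \Vert_{\tr} \leq \sqrt k\,\Vert X \Vert_F \leq r\sqrt k$. Also $\diam(A^TL)=R/r$, so $\Vert A^TY \Vert_{\tr} \leq \min\{k,\sqrt m\}R/r$. Then (\ref{ladder}) with $B=A$, $T=I$ gives $k^{3/2} \leq \kappa\min\{k,\sqrt m\}$.
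\end{proof}

\begin{cor} \label{corcond}
Let $A$ be an invertible $n \times n$ matrix, with any two given norms on its domain and range. Suppose bounds $\Vert A \Vert \leq a$ and $\Vert A^{-1} \Vert \leq a'$ on the induced norms are given, and let $\kappa=aa'$. For $\eps \in (0,1/2]$, one can compute $x$ with $\Vert Ax-b \Vert \leq \eps\Vert b \Vert$ using
$O\big(n^{3/5}\kappa^{2/5}\ln^{3/5}(2n)\ln(1/\eps)\big)$ products.
\end{cor}

\begin{proof}
Let $b' \neq 0$ be the current residual. Apply Theorem \ref{thmgeneral}(i) with right-hand side $b'$, the ball of radius $a'\Vert b' \Vert$ as $K$, and tolerance $\Vert b' \Vert/2$. The ratio of the diameter to the tolerance is at most $4\kappa$. Since $b' \in A(K)$, no certificate exists, so the residual is halved. Repeat $\lceil \log_2(1/\eps) \rceil$ times.
\end{proof}

\section{Lower Bounds} \label{sec4}
As in the classical lower bounds \cite{Nem92}, we use a bidiagonal matrix in bases that an adversary chooses orthogonal to the queries. The solution will be the sum $q_1+\dots+q_N$ of one basis. The difficulty is that $K$ is announced in advance. It must contain every sum the adversary might produce, and yet have a small image under every matrix the adversary might produce. If all bases are allowed, $K$ is a ball and we only recover the Euclidean bound.

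We therefore make the adversary follow a path in a fixed random tree, in which two paths are nearly orthogonal once they have parted. This is in the spirit of Schulman's tree codes \cite{Sch}. The vectors of the tree must be corrected to be exactly orthogonal to the queries. We control these corrections by the matrix potential of Wigderson and Xiao \cite{WX}.

Let $f_1,\dots,f_N$ be the standard basis of $\R^N$. Put $\one_s=f_1+\dots+f_s$, $\one_0=0$, $\one=\one_N$, and
\[
\rho_d=1+N\sqrt{\frac{\ln 2d}{d}}.
\]

\begin{prop} \label{prophide}
Let $2 \leq 2N \leq d$. There is a deterministic procedure that receives $z_1,\dots,z_N \in \R^d$ one at a time, answers each $z_t$ with a unit vector $q_t$, and has the following properties:

(1) $q_t$ is orthogonal to $z_1,\dots,z_t$ and to $q_1,\dots,q_{t-1}$.

(2) If $Q=[q_1,\dots,q_N]$ and $Q'$ are the answers in any two runs, then for some $s \in \{0,\dots,N\}$,
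\begin{equation} \label{step}
|Q^TQ'\one-\one_s| \leq 54\rho_d.
\end{equation}
\end{prop}

\begin{proof}
Let $\beta=10\ln 2d$ and $\eta=\sqrt{\beta N/d}$. Note that $\beta>13$. We prove (\ref{step}) with the smaller right-hand side $1+17\eta\sqrt N$. Condition (1) imposes fewer than $d$ linear constraints, so it can always be met. If $\eta \geq 1$, any fixed way of meeting it will do, with $s=0$, because $|Q^TQ'\one| \leq \sqrt N$. Assume from now on that $\eta<1$.

{\it The tree.} A {\it node} is a word of length less than $N$ in the alphabet $\{\pm1,\dots,\pm d\}$, and a {\it path} is a word of length $N$. To each node $v$ attach, independently, a uniformly random orthonormal basis $u_{v,1},\dots,u_{v,d}$ of $\R^d$. Put $u_{v,-i}=-u_{v,i}$. A path $(i_1,\dots,i_N)$ determines the matrix $U=[u_1,\dots,u_N]$, where $u_t=u_{(i_1,\dots,i_{t-1}),\,i_t}$.

Consider two distinct paths, with matrices $U$ and $U'$, whose longest common prefix has length $s$. Let $\Pi$ be the orthogonal projection onto the range of $U$, and let $\xi=\sum_{t \geq s+2} u'_t$. The terms of $\xi$ are attached to nodes that are not on the first path. So $\xi$ is independent of $U$, and its distribution is rotation invariant. We use the following standard bound \cite[Lemma 2.2]{DG}: for $\beta>1$, the projection of a uniform unit vector of $\R^d$ onto a fixed $N$-dimensional subspace has squared length at least $\beta N/d$ with probability at most $\exp(\frac N2(1-\beta+\ln\beta))$. Since $1+\ln\beta \leq \beta/2$,
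\[
\Pr\big(|\Pi\xi|>\eta|\xi|\big) \leq e^{-\beta N/4}=(2d)^{-5N/2}.
\]
There are at most $(2d)^{2N}$ ordered pairs of paths. We can therefore fix the bases so that
\begin{equation} \label{tree}
|\Pi\xi| \leq \eta|\xi| \quad \text{for every ordered pair of distinct paths.}
\end{equation}

{\it The procedure.} It walks down the tree, choosing one letter at each step. Let $\theta=4N/d=4\eta^2/\beta$, so that $\theta<1/2$. At step $t$, let $P_t$ be the orthogonal projection onto the span of $z_1,\dots,z_t,q_1,\dots,q_{t-1}$. Once the letter, and hence $u_t$, has been chosen, set
\[
a_t=P_tu_t, \qquad q_t=\frac{u_t-a_t}{|u_t-a_t|}, \qquad M_t=\exp\Big(\frac1\theta\sum_{j \leq t} a_ja_j^T\Big), \qquad M_0=I.
\]
The letter is chosen as follows. At the current node $v$,
\[
\sum_{i=1}^d |P_tu_{v,i}|^2=\tr P_t \leq 2N, \qquad \sum_{i=1}^d (P_tu_{v,i})^TM_{t-1}(P_tu_{v,i}) \leq \tr M_{t-1}.
\]
By the first inequality, at least $d/2$ indices satisfy $|P_tu_{v,i}|^2 \leq \theta$. By the second, one of these indices gives
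\begin{equation} \label{choice}
|a_t|^2 \leq \theta, \qquad a_t^TM_{t-1}a_t \leq \frac2d \tr M_{t-1}.
\end{equation}
Take the least such index. Changing the sign of $u_t$ preserves (\ref{choice}) and changes the sign of $q_t-u_t$. Choose the sign, preferring $+$, so that
\begin{equation} \label{sign}
(q_t-u_t)^T\sum_{j<t}(q_j-u_j) \leq 0.
\end{equation}
Since $\theta<1$, the vector $q_t$ is well defined, and (1) holds.

{\it The corrections are small.} We have $|q_t-u_t|^2=2-2\sqrt{1-|a_t|^2} \leq 2\theta \leq \eta^2$. With (\ref{sign}) this gives
\begin{equation} \label{partial}
|(Q-U)\one_s| \leq \eta\sqrt N \quad \text{for all } s.
\end{equation}
Since $e^u \leq 1+2u$ on $[0,1]$, we have $\exp(a_ta_t^T/\theta) \preceq I+2a_ta_t^T/\theta$. The Golden-Thompson inequality states that $\tr e^{V+W} \leq \tr(e^Ve^W)$ for symmetric $V,W$. Together with (\ref{choice}) it yields
\[
\tr M_t \leq \Big(1+\frac4{d\theta}\Big)\tr M_{t-1}=\Big(1+\frac1N\Big)\tr M_{t-1}.
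\]
Thus $\tr M_N \leq ed$, and so $\Vert [a_1,\dots,a_N] \Vert_{\op}^2 \leq \theta\ln(ed) \leq \eta^2$. Now $q_t-u_t=-a_t+(1-|u_t-a_t|)q_t$, where $0 \leq 1-|u_t-a_t| \leq \theta \leq \eta$. As the $q_t$ are orthonormal,
\begin{equation} \label{opnorm}
\Vert Q-U \Vert_{\op} \leq 2\eta, \qquad \Vert U \Vert_{\op} \leq 3.
\end{equation}

{\it Two runs.} Let two runs follow paths with matrices $U,U'$ and a longest common prefix of length $s$. Then
\[
Q'\one-Q\one_s=(Q'-U')\one-(Q-U)\one_s+u'_{s+1}+\xi,
\]
where the last two terms are absent if $s=N$. By (\ref{partial}), the lengths of the first three terms add up to at most $2\eta\sqrt N+1$. By (\ref{opnorm}), $|\xi|=|U'(\one-\one_{s+1})| \leq 3\sqrt N$. By (\ref{tree}) and (\ref{opnorm}),
\[
|Q^T\xi| \leq |U^T\Pi\xi|+|(Q-U)^T\xi| \leq 5\eta|\xi| \leq 15\eta\sqrt N.
\]
Multiplying the decomposition by $Q^T$ gives $|Q^TQ'\one-\one_s| \leq 1+17\eta\sqrt N$.
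\end{proof}

\begin{theorem} \label{thmlower} {\rm (Lower Bounds)}
There are absolute constants $c,c'>0$ with the following property. Let $m,n \geq 1$ and $\kappa \geq 1$. In each case below there are a convex body $K \subset \R^n$ symmetric about the origin, a norm on $\R^m$, a vector $b$ and $\eps>0$, such that any deterministic algorithm that solves (\ref{P}) for all $A$ with $R \leq \kappa\eps$ uses at least $\lfloor cN_0 \rfloor$ products on some such $A$.

(i) The norm is Euclidean, and $N_0=\min\{\kappa^2,\ (n\kappa^2/\ln 2n)^{1/3},\ m,\ n\}$.

(ii) $K$ is a Euclidean ball, and $N_0=\min\{\kappa^2,\ (m\kappa^2/\ln 2m)^{1/3},\ m,\ n\}$.

(iii) $m=n$, $\kappa \geq c'$, and $N_0=\min\{(n\kappa/\ln 2n)^{1/2},\ n\}$. If $\kappa \geq c'\ln 2n$, this bound holds even under the stronger promise $\Gamma \leq \kappa\eps$.

The bounds remain true if $b \in A(K)$ is promised and the output is not required to lie in $K$.
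\end{theorem}

\begin{proof}
Take $c \leq 1/2$ and $N=\lfloor cN_0 \rfloor$. We may assume $N \geq 1$. Apply Proposition \ref{prophide} in $\R^n$, with answers $Q=[q_1,\dots,q_N]$, and in $\R^m$, with answers $E=[e_1,\dots,e_N]$. Let $\widehat K$ be the closed convex hull of the Euclidean unit ball of $\R^n$ and the points $\pm Q'\one$, over all runs of the first procedure. Define $\widehat L \subset \R^m$ in the same way from the second procedure. Feed the zero vector to the second procedure, and let $b=e_1$ be its answer. None of these objects depends on the algorithm.

Put $f_0=f_{N+1}=0$ and $e_{N+1}=0$. Let $S$ be the shift $Sf_j=f_{j+1}$ on $\R^N$, and let $D=I-S$. Then
\begin{equation} \label{D}
\Vert D \Vert_{\op} \leq 2, \qquad D\one_s=f_1-f_{s+1}, \qquad D^T\one_s=f_s.
\end{equation}
The matrix will be
\[
A=EDQ^T=\sum_{j=1}^N (e_j-e_{j+1})q_j^T.
\]

Suppose the algorithm always uses fewer than $N$ products. We may give it $N-1$ rounds, in each of which it chooses $x_t,y_t$ and learns both $Ax_t$ and $A^Ty_t$. In round $t$ the adversary feeds $x_t$ to the first procedure, obtaining $q_t$. It feeds $y_t$ to the second, obtaining $e_{t+1}$. By property (1), whatever happens later,
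\[
Ax_t=\sum_{j<t}(q_j^Tx_t)(e_j-e_{j+1}), \qquad A^Ty_t=\sum_{j \leq t}\big((e_j-e_{j+1})^Ty_t\big)q_j.
\]
The right-hand sides are already determined, and the adversary returns them. Finally, it feeds the output $\hat x$ to the first procedure, obtaining $q_N$. If the output is not a point, it feeds $0$ instead.

By (\ref{D}), $AQ\one=b$. In each case below $Q\one \in K$, so no certificate exists. The vector $y_*=E\one \in \widehat L$ has length $\sqrt N$ and satisfies $y_*^Tb=1$ and $A^Ty_*=q_N$. Since $q_N^T\hat x=0$,
\begin{equation} \label{fail}
y_*^T(b-A\hat x)=1.
\end{equation}

It remains to check that $A$ satisfies the promise. By (\ref{step}), each generating point $x$ of $\widehat K$ and each generating point $y$ of $\widehat L$ satisfy
\begin{equation} \label{gen}
\pm Q^Tx=\one_s+w, \quad |w| \leq 54\rho_n, \qquad \pm E^Ty=\one_{s'}+w', \quad |w'| \leq 54\rho_m,
\end{equation}
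for some $s,s'$. For points of the unit balls, take $s=0$ or $s'=0$. From (\ref{D}) we get
\[
|Ax| \leq \sqrt2+2|w|, \qquad |A^Ty| \leq 1+2|w'|, \qquad |y^TAx| \leq 1+|w|+\sqrt2|w'|+2|w||w'|.
\]
By convexity, for all $x \in \widehat K$ and $y \in \widehat L$,
\begin{equation} \label{sizes}
|Ax| \leq c_4\rho_n, \qquad |A^Ty| \leq c_4\rho_m, \qquad |y^TAx| \leq c_4\rho_m\rho_n.
\end{equation}

Proof of (i): Take $K=\widehat K$ and $\eps=1/(2\sqrt N)$. By (\ref{fail}), $|b-A\hat x| \geq 2\eps$, so the algorithm fails. By (\ref{sizes}),
\[
R/\eps \leq 4c_4\sqrt N\rho_n \leq 4c_4(c^{1/2}+c^{3/2})\kappa,
\]
which is at most $\kappa$ if $c$ is small enough.

Proof of (ii): Let $K$ be the Euclidean ball of radius $\sqrt N$, let the norm be the one with $L=\widehat L$, and let $\eps=1/2$. By (\ref{fail}), $\Vert b-A\hat x \Vert \geq 2\eps$. By (\ref{sizes}), $R/\eps \leq 4c_4\sqrt N\rho_m \leq \kappa$ as before.

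Proof of (iii): Take $K=\widehat K$, $L=\widehat L$ and $\eps=1/2$. Again the algorithm fails, and
\[
R/\eps \leq 4c_4\rho_n^2 \leq 8c_4(1+c^2\kappa) \leq \kappa
\]
if $c$ is small enough and $\kappa \geq c'$ with $c'$ large enough.

To bound $\Gamma$, define $H=(I-S)^{1/2}$ by the binomial series, which is finite because $S^N=0$. The absolute values of its coefficients sum to at most $2$, so $\Vert H \Vert_{\op} \leq 2$. Moreover $H^{-1}=\sum_j \binom{2j}{j}4^{-j}S^j$, and $\binom{2j}{j}4^{-j} \leq (j+1)^{-1/2}$. Hence all rows and columns of $H^{-1}$ have length at most $\sqrt{1+\ln N}$. By (\ref{D}),
\[
H\one_s=H^{-1}(f_1-f_{s+1}), \qquad H^T\one_s=(H^{-1})^Tf_s.
\]
With (\ref{gen}), this shows that $|HQ^Tx|$ and $|H^TE^Ty|$ are at most $2\sqrt{1+\ln N}+108\rho_n$ on $\widehat K$ and $\widehat L$, respectively. The factorization $A=(EH)(HQ^T)$ therefore gives $\Gamma/\eps \leq c_5(\ln 2n+c^2\kappa)$. This is at most $\kappa$ if $c$ is small enough and $\kappa \geq c'\ln 2n$ with $c'$ large enough.
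\end{proof}

\begin{remark} The upper and lower bounds compare as follows.

(1) By Theorems \ref{thmeuclid} and \ref{thmlower}(i), the Triangle Algorithm with the John rule is optimal among deterministic algorithms, in the worst case over $K$, to within a factor $O(\ln^{1/3} 2n)$. This holds for all $m$, $n$ and $\kappa \geq 1$. The lower bound also applies to the least-squares problem of Corollary \ref{corls}, since the hard systems are solvable.

(2) Suppose $m \geq \kappa^2$. Then the dimension-free bound $O(\kappa^2)$ cannot be improved deterministically for all $K$ once $n/\ln 2n \geq \kappa^4$. It can be improved for every $K$ when $n \ll \kappa^4$.

(3) Theorems \ref{thmgeneral}(iii) and \ref{thmlower}(ii) determine, to within a factor $O(\ln^{1/3} 2m)$, the deterministic complexity of the ellipsoid membership problem of \cite{KLZ} when distance is measured in a worst-case norm.

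(4) For square systems with $\Gamma \leq \kappa\eps$ and $\kappa \geq c'\ln 2n$, Theorems \ref{thmgeneral}(ii) and \ref{thmlower}(iii) show that the worst-case deterministic complexity is $\min\{\sqrt{n\kappa},n\}$ to within a factor $O(\sqrt{\ln 2n})$.

(5) If either $K$ or the norm is Euclidean, a bounded $\kappa$ requires only a bounded number of products. If neither is, a deterministic algorithm may need $\Omega(\sqrt{n/\ln n})$ products for a fixed value of $\kappa$.
\end{remark}

\section*{Concluding Remarks}
Viewing $Ax=b$ as membership of $b$ in $A(K)$ leads to algorithms that make no assumption on the shape of $K$. For a Euclidean residual we have determined their worst-case deterministic complexity up to a factor $\log^{1/3} n$, and shown that the Triangle Algorithm attains it with a suitable pivot rule. For square systems in arbitrary norms we have shown that $o(n)$ products suffice over essentially the same range of accuracies as in Euclidean space.

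Three questions remain open. First, for arbitrary norms and a fixed, sufficiently large $\kappa$, we only locate the exponent of $n$ between $1/2$ and $3/5$. Second, the adversary in Section \ref{sec4} reacts to the queries, so our lower bounds say nothing about randomized algorithms. Third, we have counted only matrix-vector products. Once the enclosing ellipsoid is known, the main additional work in an iteration of Algorithm \ref{alg1} is one projection onto a convex subset of $K$. However, the ellipsoid itself, and the coordinates and Steiner points of Algorithm \ref{alg2}, can be expensive to compute. It would be useful to know for which sets the same numbers of products can be reached with inexpensive iterations.

\end{document}
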